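# Polylogarithmic Sensitivity for Neural Networks with Coupled Second-Order Cone Constraints of Bounded Overlap and Fixed Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that controls a physical system should return admissible outputs, and it should not overreact to small changes in its input. Hard-constraint layers provide the first property but can destroy the second. Euclidean projection onto a chain of strictly feasible affine constraints can amplify a perturbation exponentially in the length of the chain.

We construct a layer for coupled, input-dependent second-order cone (SOC) constraints on bounded outputs. We assume that each output block occurs in at most $\Delta$ constraints and that the normalized constraints are strictly feasible with a known margin $\varepsilon$. The layer is exactly feasible, retains universal approximation, and needs neither a conic solver nor a supplied interior point. For fixed $\Delta$ and $\varepsilon$, it has depth $O(\log N)$, where $N$ counts blocks and constraints. Its *sensitivity*, the maximum-norm Lipschitz constant with respect to the constraint data, is then $(\log N)^{O(1)}$, independently of block dimensions, cone dimensions, and condition numbers.

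We also prove worst-case lower bounds for every architecture. At a small fixed margin the sensitivity is $\Omega(\log N)$, which is tight for affine constraints with $\Delta=2$. At a margin slightly below $1/\log N$ it is at least $N^{1/2-o(1)}$. On a family of bounded-degree coupling graphs, size-independent sensitivity is attainable at every fixed margin exactly when the family has Yu's property A.

**Keywords:** hard-constrained neural networks, second-order cone constraints, Lipschitz selection, multiplicative weights, property A

## 1 Introduction

Learned controllers and optimization proxies increasingly act on large systems, such as long trajectories and teams of robots. Their outputs must satisfy many constraints whose coefficients depend on the measured state. Friction cones, thrust limits, and robust safety conditions are SOC constraints of this kind. When constraints share variables, a correction in one place forces corrections elsewhere. Small errors in many measurements can then add up to a large change in a single command.

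Several architectures enforce constraints by construction. HardNet uses a pseudoinverse correction for affine constraints and a differentiable solver for convex ones (Min and Azizan, 2024). RAYEN moves toward an interior point that must be provided (Tordesillas et al., 2023). SOC-Net projects onto slices of Lorentz cones when the constraints are separable, and its authors leave the coupled case open (Oh et al., 2026). They bound the Lipschitz constant with respect to the backbone output at a fixed input, and they assume continuity of the projection as the input varies.

Dependence on the input has been studied under other hypotheses. Strictly compatible SOC constraints admit smooth controllers (Mestres and Cortés, 2023). Graph-structured programs have size-independent local sensitivity under uniform linear independence and second-order conditions (Shin et al., 2022), which a feasibility margin does not imply. For general convex bodies, the optimal Euclidean Lipschitz constant of a selection grows as the square root of the dimension (Przesławski and Yost, 1989). The closest logarithmic bound we know is oblivious routing (Räcke, 2008). It concerns network flows and may exceed the capacities by a logarithmic factor.

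We ask how sensitive an exactly feasible network has to be. Our answer rests on one observation: if the constraints are affine and each block occurs in at most two of them, a regularized multiplicative-weights step is nonexpansive in the maximum norm. Perturbations then add over the $O(\log N)$ steps instead of multiplying. We reduce coupled SOC constraints to a number of such problems that does not depend on $N$.

The construction uses multiplicative weights (Plotkin et al., 1995), the link between order preservation and nonexpansiveness (Crandall and Tartar, 1980), the dual-subgradient reduction of Ben-Tal et al. (2015), and variable splitting as in Forney (2001). To our knowledge, their combination and the resulting sensitivity bound are new.

The paper makes three contributions.

- We give an exactly feasible, universal layer with logarithmic depth and polylogarithmic sensitivity, for bounded outputs, bounded overlap, and fixed margin.
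- We prove lower bounds, valid for all architectures, showing that the sensitivity must depend on the size, the margin, and the overlap.
- We bound the optimal sensitivity on each bounded-degree coupling graph from both sides by its property A profile. In particular, chains admit horizon-independent sensitivity at every fixed margin.

## 2 Problem Formulation

Let $f_\theta$ be a backbone network on an input set $\mathcal X$. Its output consists of blocks $y=(y_1,\dots,y_q)$ of arbitrary dimensions. Write
$$\|y\|_\infty=\max_j\|y_j\|_2,\qquad \mathbb B=\{y:\|y\|_\infty\le1\}.$$
The output must lie in $\mathbb B$ and satisfy
$$g_i(y;D)=\Big\|\sum_jw_{ij}A_{ij}y_j+b_i\Big\|_2-\sum_jw_{ij}c_{ij}^\top y_j-d_i\le0,\qquad i=1,\dots,p.\tag{1}$$
The weights $w_{ij}\ge0$ are fixed, with $\sum_jw_{ij}\le1$. Block $j$ *occurs* in constraint $i$ if $w_{ij}>0$. A constraint is *affine* if its norm term is absent.

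The weights and dimensions form the *format*, whose *size* is $N=p+q\ge2$. The *data* $D=(A,b,c,d)$ depend on the input $x$, and $\mathcal S(D)\subseteq\mathbb B$ denotes the feasible set. With spectral norms on matrices, put
$$\|D\|=\max\Big\{\max_{w_{ij}>0}\big(\|A_{ij}\|_2+\|c_{ij}\|_2\big),\ \max_i\big(\|b_i\|_2+|d_i|\big)\Big\}.$$
Data are *normalized* if $\|D\|\le1$. For normalized $D,D'$ and $y,y'\in\mathbb B$,
$$|g_i(y;D)-g_i(y';D')|\le\max_{j:\,w_{ij}>0}\|y_j-y'_j\|_2+2\|D-D'\|.\tag{2}$$
Let $\mathcal D_\varepsilon$ be the set of normalized $D$ for which some $z\in\mathbb B$ satisfies $g_i(z;D)\le-\varepsilon$ for all $i$.

**Assumption 1 (Overlap and margin).** There are known constants $\Delta\ge2$ and $\varepsilon\in(0,\tfrac12]$ such that every block occurs in at most $\Delta$ constraints and $D(x)\in\mathcal D_\varepsilon$ for all $x\in\mathcal X$.

**Remark.** A constraint may involve any number of blocks, so global budgets are allowed. No rank condition is imposed. The point $z$ is unknown and may depend on $x$. Equality constraints have no margin and are not covered unless they are eliminated first.

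Oh et al. (2026) require (i) feasibility at every input, (ii) differentiability almost everywhere, and (iii) universal approximation of feasible maps. We add (iv) low sensitivity.

A *feasible map* is a function $F$ on $\mathcal D_\varepsilon$ with $F(D)\in\mathcal S(D)$. Its *sensitivity* is
$$\sup_{D\ne D'}\frac{\|F(D)-F(D')\|_\infty}{\|D-D'\|}.$$
This measures the change in the worst output block when every coefficient is perturbed slightly. Any hard-constraint layer becomes a feasible map when its backbone output is frozen.

Euclidean projection fails (iv). Take $q\ge2$ scalar blocks and the constraints
$$g_1=\frac{y_1-x}{4},\qquad g_t=\frac{2y_{t-1}-y_t}{4}\quad(2\le t\le q),\qquad x\in[0,1].$$
With all nonzero weights equal to $1/2$, the point $(-1,\dots,-1)$ verifies Assumption 1 for $\Delta=2$ and $\varepsilon=1/4$. The gradients are linearly independent, so $f=\sum_t\nabla g_t$ lies in the interior of the cone they generate. For small $x$, the projection of $f$ is therefore the vertex $y_t=2^{t-1}x$. Its sensitivity is at least $2^{q+1}$.

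## 3 A Balancing Layer for Coupled Second-Order Cone Constraints

The layer computes an interior point, or *anchor*, from the data and then moves the backbone output toward it. We build the anchor in three steps.

Throughout, $\Pi(v)=v/\max\{1,\|v\|_2\}$ is the projection onto the unit ball. Anchor blocks that occur in no constraint are set to zero. For an accuracy $\alpha\in(0,\frac12]$, let
$$s=\frac{\alpha}{25},\qquad K=\Big\lceil\frac{100\ln N}{\alpha^2}\Big\rceil,\qquad T=\Big\lceil\frac4{\alpha^2}\Big\rceil,\qquad \Lambda=\frac{13\ln N}{\alpha^3}.\tag{3}$$
Sections 3.1 and 3.2 apply to any system with at most $N$ constraints in which each block occurs at most twice.

### 3.1 Affine case with overlap two

Consider affine functions
$$\ell_i(y)=\sum_jw_{ij}a_{ij}^\top y_j+\beta_i,\qquad \|a_{ij}\|_2\le1,\quad|\beta_i|\le1.$$
Each constraint carries a priority $\varphi_i\in\mathbb R$. Each block compromises between its constraints according to their priorities:
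$$\pi_{ij}(\varphi)=\frac{w_{ij}e^{\varphi_i}}{\sum_{i'}w_{i'j}e^{\varphi_{i'}}},\qquad y_j(\varphi)=\Pi\Big(-\frac1\alpha\sum_i\pi_{ij}(\varphi)a_{ij}\Big).$$
A constraint updates its priority by its regularized residual
$$C_i(\varphi)=\ell_i(y(\varphi))+\frac\alpha2\sum_jw_{ij}\|y_j(\varphi)\|_2^2.$$
Starting from $\varphi^0=0$, define
$$\varphi^{k+1}=\varphi^k+sC(\varphi^k),\qquad \operatorname{Aff}_\alpha(\ell)=\frac1K\sum_{k=0}^{K-1}y(\varphi^k)\in\mathbb B.\tag{4}$$

**Proposition 1 (Affine balancing).** The map $\operatorname{Aff}_\alpha$ is $\Lambda$-Lipschitz on normalized data. If some $y^\star\in\mathbb B$ satisfies $\ell_i(y^\star)\le0$ for all $i$, then $\ell_i(\operatorname{Aff}_\alpha(\ell))\le\alpha$ for all $i$.

Overlap two is what makes this work. With only two constraints competing for a block, raising the priority of one can never lower the regularized residual of the other. The update (4) therefore preserves order.

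### 3.2 Conic case with overlap two

Write $R_i(y)=\sum_jw_{ij}A_{ij}y_j+b_i$. For $\|\omega_i\|_2\le1$, the affine function
$$\ell_i^\omega(y)=\omega_i^\top R_i(y)-\sum_jw_{ij}c_{ij}^\top y_j-d_i$$
has normalized data, and its maximum over $\omega_i$ is $g_i(y;D)$. Starting from $\omega^1=0$, define
$$y^t=\operatorname{Aff}_\alpha(\ell^{\omega^t}),\qquad \omega_i^{t+1}=\Pi\Big(\omega_i^t+\frac\alpha4R_i(y^t)\Big),\qquad \operatorname{Con}_\alpha(D)=\frac1T\sum_{t=1}^Ty^t.\tag{5}$$

**Proposition 2 (Conic balancing).** The map $\operatorname{Con}_\alpha$ is $\Lambda^T$-Lipschitz on normalized data. If $\mathcal S(D)\neq\emptyset$, then $g_i(\operatorname{Con}_\alpha(D);D)\le2\alpha$ for all $i$.

Perturbations may multiply across the rounds of (5), but the number of rounds is independent of $N$. Both propositions are proved in Appendix A.

### 3.3 Bounded overlap

For general $\Delta$, introduce a copy $u_{ij}$ of block $j$ for each constraint $i$ in which it occurs. Let $k_j\le\Delta$ be the number of these copies and $\bar u_j$ their mean. The *split system* has the residuals
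$$\frac{g_i\big((u_{ij})_j;D\big)+\varepsilon}{2}\quad\text{for each }i,\qquad \frac1{k_j}\big\|(u_{ij}-\bar u_j)_i\big\|_2\quad\text{for each }j\text{ with }k_j\ge1.\tag{6}$$
The second residual has the form (1), with weights $1/k_j$ and matrices of norm at most one. Thus (6) has normalized data $\widetilde D$ and at most $N$ constraints, and each copy occurs in exactly two of them. The anchor is
$$z_j(D)=\bar u_j,\qquad\text{where } u=\operatorname{Con}_\alpha(\widetilde D)\text{ and }\alpha=\frac{\varepsilon}{8\Delta}.\tag{7}$$

### 3.4 Correction of the backbone output

Given a backbone output $f$, let $\bar f_j=\Pi(f_j)$ and $\nu=\max\{0,\max_ig_i(\bar f;D)\}$. The layer makes a radial correction in the manner of RAYEN:
$$\mathcal P(D,f)=(1-t)\bar f+t\,z(D),\qquad t=\frac{\nu}{\nu+\varepsilon/2}.\tag{8}$$
The constrained network is $x\mapsto\mathcal P(D(x),f_\theta(x))$.

The anchor takes $TK=O((\Delta/\varepsilon)^4\log N)$ steps, a number fixed in advance. Each step uses only matrix–vector products, vector arithmetic, logistic functions, and $\Pi$. The anchor does not depend on $\theta$, so at a given input the gradient with respect to $\theta$ passes only through (8).

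## 4 Feasibility, sensitivity, and universal approximation

The following results establish (i)–(iv) under Assumption 1. They are proved in Appendix B.

**Theorem 3 (Exact feasibility).** For every $D\in\mathcal D_\varepsilon$, the anchor lies in $\mathbb B$ and satisfies $g_i(z(D);D)\le-\varepsilon/2$ for all $i$. For every $f$, we have $\mathcal P(D,f)\in\mathcal S(D)$. If $f\in\mathcal S(D)$, then $\mathcal P(D,f)=f$.

Although the anchor comes from a truncated iteration, the margin absorbs the truncation error and no violation remains.

**Theorem 4 (Polylogarithmic sensitivity).** For all normalized $D,D'$ and all $f,f'$,
$$\|\mathcal P(D,f)-\mathcal P(D',f')\|_\infty\le L\,\|D-D'\|+\Big(1+\frac4\varepsilon\Big)\|f-f'\|_\infty,$$
where
$$L=\Big(13\,(8\Delta/\varepsilon)^3\ln N\Big)^{\lceil256\Delta^2/\varepsilon^2\rceil}+\frac8\varepsilon.$$
In particular, $\mathcal P$ is differentiable almost everywhere.

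If all constraints are affine and $\Delta=2$, the anchor $\operatorname{Aff}_{\varepsilon/4}\big((g+\varepsilon)/2\big)$ may be used instead. Theorem 3 still holds, and the bound improves to $L=O(\varepsilon^{-3}\log N)$.

If $D(\cdot)$ is $L_D$-Lipschitz and the backbone is $L_f$-Lipschitz, the whole network therefore has Lipschitz constant at most $LL_D+(1+4/\varepsilon)L_f$. This holds across changes of rank and of active set.

**Corollary 5 (Universal approximation).** Every target $y^\star$ with $y^\star(x)\in\mathcal S(D(x))$ satisfies
$$\|\mathcal P(D(x),f_\theta(x))-y^\star(x)\|_\infty\le(1+4/\varepsilon)\,\|f_\theta(x)-y^\star(x)\|_\infty.$$
Suppose that $\mathcal X$ is compact, $D(\cdot)$ is continuous, and the backbones form a dense class of continuous maps. Then the constrained networks are dense in the continuous feasible targets.

Because a constraint may involve every block, the result also applies to learning to optimize.

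**Corollary 6 (Stable near-optimal targets).** Fix $\delta\in(0,1]$ and a cost $J(y)=\sum_jw_{0j}\gamma_j^\top y_j$, where $w_{0j}\ge0$, $\sum_jw_{0j}\le1$, and $\|\gamma_j\|_2\le1$. There is a feasible map $F$ with
$$J(F(D))\le\min_{\mathcal S(D)}J+\delta\qquad\text{for all }D\in\mathcal D_\varepsilon$$
whose sensitivity is $(\log N)^{O(1)}$ for fixed $\Delta$, $\varepsilon$, and $\delta$.

## 5 Limits for arbitrary architectures

The lower bounds in this section hold for all feasible maps, including those that call an exact solver. In each of them only the offsets $b_i,d_i$ vary. Proofs are in Appendices C and D.

### 5.1 Dependence on size, margin, and overlap

**Theorem 7 (Lower bounds).** There are absolute constants $c,\varepsilon_0>0$ such that the following statements hold, all with scalar blocks.

(a) For every sufficiently large $N$, some affine format of size at most $N$ with $\Delta=2$ forces sensitivity at least $c\log N$ whenever $\varepsilon\le\varepsilon_0$.

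(b) For every $k\ge1$, some format of size $N=(k+1)2^{k+1}$ with $\Delta=3$ forces sensitivity at least $2^{k/2}=N^{1/2-o(1)}$ whenever
$$\varepsilon\le\frac{1}{96(k+1)\sqrt{6+\log_2(k+1)}}.$$

(c) If the overlap is unrestricted, there are affine formats of arbitrarily large size $N$ that force sensitivity at least $c\log^2N/\log\log N$ whenever $\varepsilon\le1/16$.

Part (a) and Theorem 4 show that the worst-case optimal sensitivity is $(\log N)^{\Theta(1)}$ for fixed $\Delta$ and fixed $\varepsilon\le\varepsilon_0$. For affine constraints with overlap two, it is exactly $\Theta(\log N)$.

Part (b) excludes any bound polynomial in $\log N$ and $1/\varepsilon$. It also locates a transition. For fixed $\Delta\ge3$ and $\varepsilon=(\log N)^{-\beta}$, the worst-case optimal sensitivity is $N^{o(1)}$ if $0<\beta<1/2$, and at least $N^{1/2-o(1)}$ if $\beta>1$.

### 5.2 Dependence on the coupling graph

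Let $G=(V,E)$ be a finite graph with at least one edge and maximum degree at most $\Delta$. A format of overlap at most $\Delta$ is *carried by* $G$ if its blocks and constraints can be placed on the vertices so that two conditions hold:

- each vertex holds at most $\Delta$ blocks and at most $\Delta$ constraints;
- each constraint involves only blocks at its own vertex or at adjacent vertices.

Let $L_G(\varepsilon)$ be the supremum, over these formats, of the infimal sensitivity of a feasible map.

For an integer $r\ge0$, define
$$\eta_G(r)=\min_\mu\ \max_{\{a,b\}\in E}\|\mu_a-\mu_b\|_1,\qquad r_G(\eta)=\min\{r:\eta_G(r)\le\eta\}.$$
Here each $\mu_a$ is a probability vector supported in the ball $B(a,r)$ of $G$. A family of graphs has *property A* if $\sup_Gr_G(\eta)<\infty$ for every $\eta>0$ (Yu, 2000; Bell and Nagórko, 2021).

**Theorem 8 (Sensitivity on a given graph).** There is a constant $C=C(\Delta)$ such that, for all $\varepsilon\in(0,\frac12]$,
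$$16\varepsilon\,r_G(16\varepsilon)\ \le\ L_G(\varepsilon)\ \le\ \Big(\frac{C\,(1+r_G(\varepsilon/4))}{\varepsilon}\Big)^{C/\varepsilon^2}.$$
Hence $\sup_GL_G(\varepsilon)$ is finite for every $\varepsilon$ if and only if the family has property A.

On a path, averaging over $2r+1$ consecutive positions, clamped at the ends, gives $\eta_G(r)\le2/(2r+1)$. Constraints that couple neighboring time steps therefore admit horizon-independent sensitivity. This includes the example of Section 2, where Euclidean projection is exponentially sensitive. Bounded-degree planar graphs also have property A (see Elek, 2021), while expanders do not.

## 6 Conclusion

Under bounded overlap and a fixed margin, coupled SOC constraints on bounded outputs can be enforced exactly with logarithmic depth and polylogarithmic sensitivity. Logarithmic growth is unavoidable in the worst case, and property A characterizes the bounded-degree graph families on which all growth can be avoided.

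Three questions remain open. We do not know whether the exponent of $\log N$ can be reduced to one for every fixed overlap. We have not located the transition between the margins $(\log N)^{-1/2}$ and $(\log N)^{-1}$. We also have no polylogarithmic upper bound for unrestricted overlap. The constants in Theorem 4 are large, and the layer has not been evaluated numerically.

## Appendix A. Proofs of Propositions 1 and 2

Put $F_{ij}(v)=a_{ij}^\top v+\frac\alpha2\|v\|_2^2$. This function is $2$-Lipschitz on the unit ball. The point $y_j(\varphi)$ minimizes $\sum_i\pi_{ij}(\varphi)F_{ij}$ over that ball, and
$$C_i(\varphi)=\beta_i+\sum_jw_{ij}F_{ij}(y_j(\varphi)).$$

**Lemma 9 (Nonexpansive update).** In the maximum norm, $\varphi\mapsto y(\varphi)$ is $1/\alpha$-Lipschitz and $\Phi(\varphi)=\varphi+sC(\varphi)$ is $1$-Lipschitz.

*Proof.* A block that occurs only once does not depend on $\varphi$. Suppose block $j$ occurs in constraints $i$ and $i'$, and let $t=\varphi_i-\varphi_{i'}$. Then $\pi_{ij}$ is a shifted logistic function of $t$, so it is increasing and $1/4$-Lipschitz. Since $\|a_{ij}-a_{i'j}\|_2\le2$, the block $y_j$ is $1/(2\alpha)$-Lipschitz in $t$. This proves the first claim and shows that $F_{ij}(y_j)$ is $1/\alpha$-Lipschitz in $t$.

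We next show that $F_{ij}(y_j)$ is nonincreasing in $t$. Take two values $\pi<\pi'$ of $\pi_{ij}$, with minimizers $v$ and $v'$. Put
$$X=F_{ij}(v')-F_{ij}(v),\qquad Y=F_{i'j}(v')-F_{i'j}(v).$$
Optimality gives
$$\pi X+(1-\pi)Y\ge0,\qquad \pi'X+(1-\pi')Y\le0.$$
Multiply the second inequality by $1-\pi$ and subtract $1-\pi'$ times the first. The result is $(\pi'-\pi)X\le0$, so $X\le0$.

Now let $\xi=\varphi-\psi$, and write $i'(j)$ for the other constraint in which block $j$ occurs. By the last two paragraphs, there are numbers $m_{ij}\in[0,1/\alpha]$ with
$$\Phi(\varphi)_i-\Phi(\psi)_i=\xi_i-s\sum_jw_{ij}m_{ij}\big(\xi_i-\xi_{i'(j)}\big),$$
where the sum runs over shared blocks. Since $s\sum_jw_{ij}m_{ij}\le s/\alpha\le1$, the right side is a convex combination of coordinates of $\xi$. ∎

### Proof of Proposition 1

*Accuracy.* Let $W(\varphi)=\sum_ie^{\varphi_i}$. Each $y_j(\varphi)$ minimizes $\sum_ie^{\varphi_i}w_{ij}F_{ij}$ over the unit ball. Comparing it with $y_j^\star$ and summing over $j$ gives
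$$\sum_ie^{\varphi_i}C_i(\varphi)\le\sum_ie^{\varphi_i}\Big(\ell_i(y^\star)+\frac\alpha2\Big)\le\frac\alpha2W(\varphi).$$
Also $|C_i|\le5/2$, so $(sC_i)^2\le s\alpha/4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$W(\varphi^{k+1})\le e^{3s\alpha/4}\,W(\varphi^k).$$
Since $W(0)\le N$, every $i$ satisfies
$$\frac1K\sum_{k<K}C_i(\varphi^k)=\frac{\varphi_i^K}{sK}\le\frac{\ln N}{sK}+\frac{3\alpha}4\le\alpha.$$
The function $\ell_i$ is affine and $\ell_i(y(\varphi))\le C_i(\varphi)$. Hence $\ell_i(\operatorname{Aff}_\alpha(\ell))\le\alpha$.

*Lipschitz bound.* Take two normalized data sets at distance $\delta$, and mark the second by primes. At a common $\varphi$,
$$\|y(\varphi)-y'(\varphi)\|_\infty\le\frac\delta\alpha,\qquad \|C(\varphi)-C'(\varphi)\|_\infty\le2\delta+\frac{2\delta}\alpha\le\frac{3\delta}\alpha.$$
By Lemma 9, each step adds at most $3s\delta/\alpha$ to the distance between the priorities. For $k<K$ we have $ks\le4\ln N/\alpha$, so
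$$\|\varphi^k-\varphi'^k\|_\infty\le\frac{12\,\delta\ln N}{\alpha^2}.$$
Applying Lemma 9 again,
$$\|y(\varphi^k)-y'(\varphi'^k)\|_\infty\le\frac\delta\alpha+\frac{12\,\delta\ln N}{\alpha^3}\le\Lambda\delta.$$
Averaging over $k$ completes the proof. ∎

### Proof of Proposition 2

*Accuracy.* Every point of $\mathcal S(D)$ satisfies all the constraints $\ell_i^{\omega^t}\le0$. Proposition 1 therefore gives $\ell_i^{\omega^t}(y^t)\le\alpha$ for all $i$ and $t$.

Fix $\omega_i$ in the unit ball. Since $\Pi$ is nonexpansive and $\|R_i(y^t)\|_2\le2$,
$$\|\omega_i^{t+1}-\omega_i\|_2^2\le\|\omega_i^t-\omega_i\|_2^2-\frac\alpha2(\omega_i-\omega_i^t)^\top R_i(y^t)+\frac{\alpha^2}4.$$
Summing over $t$ yields
$$\sum_{t=1}^T(\omega_i-\omega_i^t)^\top R_i(y^t)\le\frac2\alpha+\frac{\alpha T}2\le\alpha T.$$
Thus $\ell_i^\omega(\operatorname{Con}_\alpha(D))\le2\alpha$. Maximizing over $\omega_i$ proves the accuracy claim.

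*Lipschitz bound.* Let $\delta=\|D-D'\|$ and $e_t=\delta+\max_i\|\omega_i^t-\omega_i'^t\|_2$. The affine data in round $t$ differ by at most $e_t$. Hence
$$\|y^t-y'^t\|_\infty\le\Lambda e_t,\qquad \|R_i(y^t)-R_i'(y'^t)\|_2\le2\delta+\Lambda e_t.$$
It follows that
$$e_{t+1}\le\Big(1+\frac\alpha2+\frac{\alpha\Lambda}4\Big)e_t\le\Lambda e_t.$$
Since $e_1=\delta$, we get $\|y^t-y'^t\|_\infty\le\Lambda^t\delta$. Averaging gives the claim. ∎

## Appendix B. Proofs for Section 4

### Proof of Theorem 3

Copying a point of margin $\varepsilon$ gives a feasible point of the split system. By Proposition 2, every residual in (6) is at most $2\alpha$ at $u$. Therefore
$$g_i\big((u_{ij})_j;D\big)\le4\alpha-\varepsilon,\qquad \|u_{ij}-\bar u_j\|_2\le2\Delta\alpha.$$
Using (2) and $\Delta\ge2$,
$$g_i(z(D);D)\le-\varepsilon+(4+2\Delta)\alpha\le-\varepsilon+4\Delta\alpha=-\varepsilon/2.$$
Both $z(D)$ and $\bar f$ lie in $\mathbb B$, and convexity gives
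$$g_i(\mathcal P(D,f);D)\le(1-t)\nu-t\varepsilon/2=0.$$
If $f$ is feasible, then $\bar f=f$ and $t=0$. ∎

### Proof of Theorem 4

The map $D\mapsto\widetilde D$ and the averaging of copies are both $1$-Lipschitz. Hence $z$ is $\Lambda^T$-Lipschitz by Proposition 2. By (2) and (8),
$$|t-t'|\le\frac2\varepsilon|\nu-\nu'|\le\frac2\varepsilon\big(\|f-f'\|_\infty+2\|D-D'\|\big).$$
The difference of the two outputs equals
$$(1-t)(\bar f-\bar f')+t(z-z')+(t-t')(z'-\bar f'),$$
and $\|z'-\bar f'\|_\infty\le2$. This gives the stated inequality with $L=\Lambda^T+8/\varepsilon$. Substituting $\alpha=\varepsilon/(8\Delta)$ into (3) gives the formula for $L$. Rademacher's theorem gives differentiability almost everywhere.

In the affine case with $\Delta=2$, apply Proposition 1 to $\ell_i=(g_i+\varepsilon)/2$ with $\alpha=\varepsilon/4$. The resulting anchor satisfies $g_i\le-\varepsilon/2$ and is $O(\varepsilon^{-3}\log N)$-Lipschitz. The rest of the argument is unchanged. ∎

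### Proof of Corollary 5

Apply Theorem 4 with $D'=D=D(x)$ and $f'=y^\star(x)$, and use $\mathcal P(D(x),y^\star(x))=y^\star(x)$. The constrained networks are continuous because $\mathcal P$ is Lipschitz. ∎

### Proof of Corollary 6

Let $v(D)=\min_{\mathcal S(D)}J$. Take $D,D'\in\mathcal D_\varepsilon$ at distance $\rho$. A minimizer for $D$ violates the constraints of $D'$ by at most $2\rho$. Mix it with a point of margin $\varepsilon$ for $D'$, giving that point weight $2\rho/(2\rho+\varepsilon)$. The mixture is feasible for $D'$ and costs at most $4\rho/\varepsilon$ more. Thus $v$ is $4/\varepsilon$-Lipschitz.

Append the constraint $(J(y)-v(D)-\delta)/2\le0$. The enlarged data are normalized and $2/\varepsilon$-Lipschitz in $D$, and the overlap is at most $\Delta+1$. Mixing a minimizer with weight $\delta/4$ on a point of margin $\varepsilon$ shows that the enlarged system has margin $\varepsilon\delta/4$. Its anchor is the required map. ∎

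## Appendix C. Proof of Theorem 8

### C.1 Upper bound

We average local solutions, as Floréen et al. (2007) do for max-min linear programs. Let $r=r_G(\varepsilon/4)$, and choose vectors $\mu_a$ attaining $\eta_G(r)$.

For each $u\in V$, consider the constraints placed in $B(u,r)$ and the blocks that occur in them. This subsystem has size at most $N'=2\Delta^{r+3}$. Let $z^u$ be its anchor (7), computed with $N'$ in place of $N$ and extended by zero. For a block $j$ placed at vertex $b$, set
$$z_j=\sum_u\mu_b(u)\,z_j^u.$$

Consider a constraint $i$ placed at vertex $a$. It belongs to every subsystem with $\mu_a(u)>0$. By convexity, $g_i\le-\varepsilon/2$ at the point $\sum_u\mu_a(u)z^u$. On each block occurring in constraint $i$, this point is within $\varepsilon/4$ of $z$. Hence $g_i(z;D)\le-\varepsilon/4$.

The sensitivity of $z$ is at most the largest sensitivity of the maps $z^u$. Since $\ln N'=O_\Delta(r+1)$, the upper bound follows. Using $z$ in (8), with $\varepsilon/4$ in place of $\varepsilon/2$, turns it into a layer. ∎

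### C.2 Lower bound

**Lemma 10.** Let $\eta=\eta_G(r)$ and $0<\varepsilon\le\eta/16$. Some affine format carried by $G$, with scalar blocks, overlap two, and size at most $|V|+|E|$, forces sensitivity at least $(r+1)\eta$.

*Proof.* We begin with the flow duality of Bell and Nagórko (2021). Orient each edge $e$ from $e^-$ to $e^+$. Let $\sigma_{ae}=\pm1$ if $a=e^\pm$, and $\sigma_{ae}=0$ otherwise. Then
$$\max_e\|\mu_{e^+}-\mu_{e^-}\|_1=\max_{\kappa,\psi}\ \sum_{a,u}\mu_a(u)\sum_e\sigma_{ae}\psi_e^u,$$
where $\kappa$ ranges over probability vectors on $E$ and $|\psi_e^u|\le\kappa_e$. By the minimax theorem, there are $\kappa$ and $\psi$ such that
$$m_a=\min_{u\in B(a,r)}\sum_e\sigma_{ae}\psi_e^u\qquad\text{satisfies}\qquad\sum_am_a=\eta.$$
Put $k_a=\sum_{e\ni a}\kappa_e$. Then $|m_a|\le k_a$ and $\sum_ak_a=2$.

Use one block $y_e$ for each edge with $\kappa_e>0$, placed at either endpoint. Use one constraint for each vertex $a$ with $k_a>0$, with weights $w_{ae}=\kappa_e/k_a$ for $e\ni a$. Define
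$$\ell_a(y)=\frac{m_a}{k_a}-\sum_ew_{ae}\sigma_{ae}y_e.$$
For each $u\in V$, let $D^u$ be the data of the constraints
$$g_a(y;D^u)=\frac14\Big(\ell_a(y)-\frac\eta4-2\min\Big\{1,\frac{\operatorname{dist}_G(u,a)}{r+1}\Big\}\Big).$$
These data are normalized because $\eta\le2$.

At the point $y_e=\psi_e^u/\kappa_e$, we have $\ell_a\le0$ for $a\in B(u,r)$ and $\ell_a\le2$ elsewhere. Hence $D^u\in\mathcal D_{\eta/16}\subseteq\mathcal D_\varepsilon$. For adjacent $u,u'$, we also have $\|D^u-D^{u'}\|\le1/(2r+2)$.

Let $F$ be any feasible map, and put $y^u=F(D^u)$. Constraint $a$ of the instance $D^a$ gives $\ell_a(y^a)\le\eta/4$. Multiplying by $k_a$ and summing,
$$\eta-\sum_e\kappa_e\big(y_e^{e^+}-y_e^{e^-}\big)\le\frac\eta2.$$
Some edge therefore satisfies $y_e^{e^+}-y_e^{e^-}\ge\eta/2$. Dividing by the distance between the two data sets proves the lemma. ∎

If $r_G(16\varepsilon)\ge1$, apply Lemma 10 with $r=r_G(16\varepsilon)-1$, for which $\eta_G(r)>16\varepsilon$. Otherwise the lower bound is trivial. The characterization by property A follows from the two bounds. ∎

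## Appendix D. Proof of Theorem 7

### D.1 Part (a)

There is an absolute constant $h>0$ such that, for every large even $n$, some cubic graph $G$ on $n$ vertices has at least $h|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$ (Bollobás, 1988). Take $r+1=\lfloor\log_3(n/2)\rfloor$, so that every ball of radius $r$ has at most $n/2$ vertices.

For any admissible $\mu$ and any $u$, the function $a\mapsto\mu_a(u)$ is supported in $B(u,r)$. Integrating the expansion inequality over its level sets gives
$$\sum_{\{a,b\}\in E}|\mu_a(u)-\mu_b(u)|\ge h\sum_a\mu_a(u).$$
Summing over $u$ and dividing by $|E|=3n/2$ yields $\eta_G(r)\ge2h/3$. Lemma 10 now gives a format of size at most $5n/2$ that forces sensitivity $\Omega(\log n)$ whenever $\varepsilon\le h/24$. ∎

### D.2 Part (b)

The constraints force the output to approximate a Hadamard transform in mean square. We show that no map of low sensitivity can do so.

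**The system.** Let $n=2^k$, and index coordinates by $v\in\{0,1\}^k$. Let $H_t$ be the orthogonal matrix that applies
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
to bit $t$. Put $U_0=I$ and $U_t=H_tU_{t-1}$. Every entry of $U_k$ is $\pm n^{-1/2}$.

Let $m$ be the least even integer with $2^m\ge16(k+1)$, so that $6\le m\le6+\log_2(k+1)$. Put
$$\tau=\frac1{32(k+1)\sqrt m}.$$
For $x\in\mathbb R^n$, impose on scalar blocks $y_{t,v}$, $0\le t\le k$, the SOC constraints
$$|y_{0,v}-x_v|\le\tau,\qquad |y_{t,v}-(H_ty_{t-1})_v|\le\tau\quad(1\le t\le k).$$
Divide each constraint by three and use weights $1/3$. This defines data $D(x)$ in a format of size $2(k+1)n$ and overlap three, with $\|D(x)-D(x')\|=\|x-x'\|_\infty/3$.

Let
$$X=\{x:\|U_tx\|_\infty\le1\text{ for }0\le t\le k\}.$$
For $x\in X$, the point $y_t=U_tx$ shows that $D(x)\in\mathcal D_{\tau/3}\subseteq\mathcal D_\varepsilon$.

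Suppose that a feasible map has sensitivity at most $\sqrt n$. Let $Y(x)$ be the last level $y_k$ of its output at $D(x)$. Each $Y_v$ is $\sqrt n/3$-Lipschitz on $X$ in the maximum norm. By McShane's extension formula and clipping, extend it to a function $\mathbb R^n\to[-1,1]$ with the same Lipschitz constant.

Put $Z(x)=U_kx-Y(x)$. The matrices $H_t$ are orthogonal, so summing the errors over the levels gives
$$\|Z(x)\|_2^2\le(k+1)^2\tau^2n=\frac n{1024m}\qquad(x\in X).\tag{9}$$
Let $\partial_v$ denote differentiation along row $v$ of $U_k$. This row has maximum norm $n^{-1/2}$, so $\partial_vZ_v\ge1/2$ almost everywhere.

**A lower bound on the error.** Draw $x$ from the density proportional to $e^{-\Psi(x)}$, where
$$\Psi(x)=\sum_{t,v}(2\xi_{t,v})^m,\qquad \xi_{t,v}=(U_tx)_v.$$
The density decays fast enough to justify the integrations by parts below. Since $x^\top\nabla\Psi=m\Psi$ and $\mathbb E[x^\top\nabla\Psi]=n$, we have $\mathbb E\Psi=n/m$. Jensen's inequality over the $(k+1)n$ terms then gives
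$$\sum_{t,v}\mathbb E(2\xi_{t,v})^{m-2}\le\frac nm\big(m(k+1)\big)^{2/m}\le\frac{16n}m.$$
Consequently,
$$\mathbb E\|\nabla\Psi\|_2^2=\mathbb E\operatorname{tr}\nabla^2\Psi=4m(m-1)\sum_{t,v}\mathbb E(2\xi_{t,v})^{m-2}\le64mn.$$
As in the proof of the van Trees inequality,
$$\frac n2\le\sum_v\mathbb E\,\partial_vZ_v=\sum_v\mathbb E[Z_v\,\partial_v\Psi]\le\big(\mathbb E\|Z\|_2^2\big)^{1/2}(64mn)^{1/2}.$$
Therefore
$$\mathbb E\|Z\|_2^2\ge\frac n{256m}.\tag{10}$$

**The contribution from outside $X$.** Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence each $\xi=\xi_{t,v}$ has a density of the form $e^{-(2\xi)^m}\rho(\xi)$, with $\rho$ even and log-concave. Such a $\rho$ is nonincreasing on $[0,\infty)$. It follows that
$$\mathbb E\big[\xi^2\mathbf 1_{|\xi|>1}\big]\le\frac{\int_1^\infty\xi^2e^{-(2\xi)^m}\,d\xi}{\int_0^{1/2}e^{-(2\xi)^m}\,d\xi}\le2e\int_1^\infty\xi^2e^{-2^m\xi^3}\,d\xi\le e^{-2^m}.$$
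Outside $X$, we have $\max_{t,v}|\xi_{t,v}|>1$ and $\|Z\|_2^2\le4n\max_{t,v}\xi_{t,v}^2$. Thus
$$\mathbb E\big[\|Z\|_2^2\,\mathbf 1_{x\notin X}\big]\le4n(k+1)2^ke^{-16(k+1)}\le\frac n{1024m},$$
where the last step uses $m\le4(k+1)$. Together with (9), this gives $\mathbb E\|Z\|_2^2\le n/(512m)$, contradicting (10). ∎

### D.3 Part (c)

Let $d\ge16$ and $\gamma=\lceil d/\ln d\rceil$. There is a $d$-regular graph $(V,E)$ of girth at least $\gamma$ with at most $d^\gamma$ vertices (Erdős and Sachs, 1963).

Use one block $y_e$ for each edge. Use one constraint for each pair $(a,\sigma)$, where $a\in V$ and $\sigma$ assigns signs to the $d$ edges at $a$. All nonzero weights are $1/d$. The size satisfies $2^d\le N\le d^\gamma2^{d+1}$, so $\log N=\Theta(d)$.

The instances are indexed by *states* $\chi=(b,\zeta)$, with $b\in V$ and $\zeta\in\{\pm1\}^E$. A move $\chi\mapsto\chi\cdot e$ crosses an edge $e$ at $b$ and flips $\zeta_e$. The components of this state graph are mod-two homology covers, which Arzhantseva et al. (2012) used for a different purpose.

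Let $\rho_\chi(a,\sigma)\in[0,\infty]$ be the least number of moves from $\chi$ to a state at $a$ whose signs on the edges at $a$ equal $\sigma$. With $R=\gamma d/16$, define normalized data $D^\chi$ by
$$g_{a,\sigma}(y;D^\chi)=\frac14\Big(\frac14-\frac1d\sum_{e\ni a}\sigma_ey_e-2\min\Big\{1,\frac{\rho_\chi(a,\sigma)}R\Big\}\Big).$$
A move changes the data by at most $1/(2R)$.

We claim that $y=\zeta$ has margin $1/16$ for $D^\chi$. This is immediate for constraints with $\rho_\chi(a,\sigma)\ge R$. Otherwise, take a shortest sequence of moves realizing $\rho_\chi(a,\sigma)$. It does not backtrack, so its successive visits to $a$ are at least $\gamma$ steps apart. It therefore visits $a$ at most $d/16+1\le d/8$ times and flips at most $d/4$ of the edges at $a$. Hence $\frac1d\sum_{e\ni a}\sigma_e\zeta_e\ge1/2$, which proves the claim.

Let $F$ be a feasible map. At the state $\chi=(b,\zeta)$, the constraint at $b$ with the signs of $\zeta$ has $\rho_\chi=0$. It gives
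$$\frac1d\sum_{e\ni b}\zeta_eF_e(D^\chi)\ge\frac14.$$
Average this over all states. The map $(\chi,e)\mapsto(\chi\cdot e,e)$ is an involution on the pairs with $e\ni b$, and it reverses $\zeta_e$. So the average over these pairs of
$$\zeta_e\big(F_e(D^\chi)-F_e(D^{\chi\cdot e})\big)$$
is at least $1/2$. Some move therefore changes an output by at least $1/2$, and the sensitivity is at least
$$R\ge\frac{d^2}{16\ln d}=\Omega\Big(\frac{\log^2N}{\log\log N}\Big).\qquad∎$$
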